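# The Set of Critical Values of Equi-Blocks in Kalman Filtering with Intermittent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], Mo and Sinopoli compute the critical arrival probability $p_c$ of the Kalman filter for second order systems under i.i.d. packet loss, and find a Dirichlet function of the angle between the eigenvalues. Park and Sahai later gave a formula for each individual system. This paper asks which numbers occur as critical values. We consider observable, diagonalizable systems of order at most $n$, $n\ge2$, real or complex, whose eigenvalues all have one modulus $\lambda>1$, and write $p_c=1-\lambda^{-2\kappa}$. We prove that the possible values of $\kappa$ form a compact set that accumulates only from above. Its accumulation points are exactly the values taken by complex systems of the same kind of order at most $\lfloor n/2\rfloor$. With $d=\lfloor\log_2 n\rfloor$, the set has order type $\omega^d+1$ in decreasing order and box-counting dimension $1-2^{-d}$. We also find the sharp exponent for the gap below a rational number, and list all values $\kappa>n/2$.

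## I. Introduction

When a sensor reports to an estimator over a wireless link, some packets are lost, and a designer needs to know how much loss can be tolerated. Sinopoli et al. [2] studied this question for a linear Gaussian system whose observations arrive independently with probability $p$. They showed that the expected error covariance of the Kalman filter is bounded above a critical value $p_c$ and unbounded below it.

Much work has gone into computing $p_c$. It lies between $1-|\lambda_1|^{-2}$ and $1-\prod|\lambda_i|^{-2}$, where $\lambda_1$ is the dominant eigenvalue and the product runs over the unstable ones [2], [3]. The lower bound is attained when $C$ is invertible on the observable subspace [4] and, for diagonalizable systems, under the non-degeneracy condition of Mo and Sinopoli [1]. They identified *equi-blocks*, subsystems whose eigenvalues share one modulus, as the source of the difficulty, and solved those of order two. Park and Sahai [5] then expressed $p_c$ for any system through its eigenvalue cycles, and their result reduces the general problem to equi-blocks. Correlated losses and random measurement equations are treated in [6], [7].

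These results concern one system at a time, but the second order answer suggests another question. For an equi-block of modulus $\lambda$, write $p_c=1-\lambda^{-2\kappa}$. In order two the general bounds allow any $\kappa\in[1,2]$, yet by [1] only $2,\frac32,\frac43,\ldots$ and their limit $1$ occur. Which numbers occur in order $n$? The formula of [5] shows that they are rational. However, it involves an arbitrarily long period and a minimization over erasure patterns, and it does not tell us whether the values are dense in $[1,n]$. We know of no earlier study of this set for $n>2$.

We determine its accumulation points, its order type, its box-counting dimension and its part above $n/2$. The main step concerns the trajectory that is hardest to observe. Its zeros form boundedly many arithmetic progressions, and we show that each large increase in their common period requires twice as many modes.

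Our main outside tool is the uniform Skolem–Mahler–Lech theorem of Evertse, Schlickewei and Schmidt [8]. Zero densities of recurrences of unrestricted order are considered in [9]. The idea of describing a set of extremal values through a hierarchy of accumulation points follows the work of Giri and Kravitz [10] on lonely runner spectra. The doubly exponential scales in Section V are borrowed from the theory of Egyptian fractions, where sums of $d$ unit fractions have the same box-counting dimension.

Section II sets up the problem and Section III states the results. Section IV studies zero sets of outputs, Sections V and VI prove the main theorems, and Section VII concludes.

## II. Problem Formulation

Consider the system
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $m$ outputs. The vectors $w_k,v_k,x_0$ are independent and Gaussian, with covariances $Q,R,\Sigma_0$. We allow complex matrices, with circular Gaussian noise, and call a system *real* if $A$ and $C$ are real in some state basis.

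The observation $y_k$ is received when $\gamma_k=1$, where the $\gamma_k$ are i.i.d. Bernoulli($p$) and independent of everything else. The prediction error covariance satisfies $P_0=\Sigma_0$ and
$$P_{k+1}=AP_kA^*+Q-\gamma_kAP_kC^*(CP_kC^*+R)^{-1}CP_kA^*.$$

In this paper an *equi-block* is a system satisfying the following hypotheses.

- (H1) $(C,A)$ is observable.
- (H2) $A$ is diagonalizable, and all its eigenvalues have the same modulus $\lambda>1$.
- (H3) $Q,R,\Sigma_0$ are positive definite.

Boundedness of $EP_k$ does not depend on the matrices in (H3). This is shown in the proof of [1, Theorem 2], which is unchanged over $\mathbb C$. We therefore take $A=\lambda\,\mathrm{diag}(\zeta_i)$ with $|\zeta_i|=1$, and identity covariances.

Let $C_i$ be the columns of $C$. For a complex vector $x$, put
$$u_x(t)=\lambda^{-t}CA^tx=\sum_i x_i\zeta_i^tC_i,\qquad Z(x)=\{t\in\mathbb Z:u_x(t)=0\}.$$

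**Definition 1.** The *zero density* and the *index* of an equi-block are
$$\delta=\max_{x\ne0}\operatorname{dens}Z(x),\qquad \kappa=\frac1{1-\delta},$$
where dens denotes natural density.

Lemma 1 shows that $\delta$ is well defined and rational. In order $n$, observability forbids $n$ consecutive zeros, so $1\le\kappa\le n$.

For a nonempty set $J$ of coordinates, the *block* $J$ is the subsystem on those coordinates. Its zero density clearly satisfies $\delta(J)\le\delta$, which corresponds to [1, Theorem 3].

The next theorem is the equi-block case of the result of Park and Sahai. Section IV includes a short proof, so that Theorems 2–5 do not depend on [5].

**Theorem 1 ([5]).** For an equi-block, $EP_k$ is bounded if and only if $p>p_c=1-\lambda^{-2\kappa}$.

## III. Main Result

Fix the number of outputs $m\ge1$. Only the kernel of $C$ matters, so $m=n$ covers all systems of order at most $n$. Single-output systems are included for every $m$ by adding zero rows.

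**Definition 2.** $\mathcal E_n$ is the set of indices of equi-blocks of order at most $n$ with $m$ outputs. $\mathcal E_n^{\mathbb R}$ is the subset attained by real systems.

From now on $n\ge2$, the symbol $\mathcal E$ denotes either $\mathcal E_n$ or $\mathcal E_n^{\mathbb R}$, and
$$d=\lfloor\log_2n\rfloor,\qquad \nu=2^d.$$
For fixed $\lambda$, the map $\kappa\mapsto1-\lambda^{-2\kappa}$ is increasing and bi-Lipschitz on $[1,n]$. The following results therefore also describe the critical values themselves.

**Theorem 2.** The set $\mathcal E$ is compact and contains no infinite strictly increasing sequence. Its set of accumulation points is exactly $\mathcal E_{\lfloor n/2\rfloor}$. In decreasing order, $\mathcal E$ is well ordered of type $\omega^d+1$.

Next we count the values that can be told apart at a given resolution.

**Theorem 3.** As $\varepsilon\to0$, the least number of intervals of length $\varepsilon$ that cover $\mathcal E$ is $\varepsilon^{-(1-1/\nu)+o(1)}$. Thus $\mathcal E$ has box-counting dimension $1-2^{-d}$.

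By Theorem 2, there is a gap immediately below every number. For rational numbers we can bound its length. We can also bound the orders of the roots of unity that a stability test must examine.

**Theorem 4.** There is a constant $c_n$, depending only on $n$, such that the following hold for all integers $a>b\ge1$ and every equi-block of order at most $n$.

1. If $\kappa<a/b$, then $\kappa\le a/b-1/(c_na^{\nu})$.
2. If $\kappa\ge a/b$, then for some positive integer $L\le c_na^{\nu-1}$ there is a block of index at least $a/b$ whose eigenvalues all have the same $L$-th power.

Neither of the exponents $\nu$ and $\nu-1$ can be lowered, even for real single-output systems.

The upper part of $\mathcal E$ can be written down completely.

**Theorem 5.** A number $\kappa>n/2$ belongs to $\mathcal E$ if and only if it has one of the following forms, with integers $j\ge1$ and $N\ge3$.

| $\kappa$ | Condition |
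|---|---|
| $j$ | $j\le n$ |
| $jN/(N-1)$ | $2j\le n$ |
| $jN/2$ | $j(N-1)\le n$ |
| $5j/3$ | $3j\le n$ |

For $n=2$ this is the list found in [1]. For $n=4$ it is $4,3,\frac83,\frac52,\frac{12}5,\ldots$, and for $n=5$ it is just $5,4,3,\frac83$. In every order, an index larger than $3n/4$ is an integer.

Theorem 2 also gives a uniform stability margin for general systems.

**Corollary 1.** Fix $n$ and a finite set $\Lambda\subset(1,\infty)$. Consider all detectable systems of order at most $n$ that satisfy (H3) and whose eigenvalues outside the unit circle have moduli in $\Lambda$. For each $p$ there is $\eta>0$ such that none of these systems has its critical value in $(p-\eta,p)$.

*Proof.* For each unstable modulus, restrict $(A,C)$ to the span of the eigenvectors of that modulus. The general theorem of [5] says that $p_c$ is the largest of $0$ and the critical values of these equi-blocks. Hence $p_c$ lies in
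$$\{0\}\cup\{1-\lambda^{-2\kappa}:\lambda\in\Lambda,\ \kappa\in\mathcal E_n\},$$
with $m=n$. By Theorem 2, this set contains no infinite strictly increasing sequence. ∎

## IV. Properties of Zero Sets

All equi-blocks in this section have order at most $n$. We use the following theorem, which is trivial for sums of at most two terms.

**Theorem 6 ([8, Theorem 1.2]).** There is an integer $K\ge1$, depending only on $n$, with the following property. For any complex $c_i$ and nonzero complex $\zeta_i$, the set of $t\in\mathbb Z$ with $\sum_{i=1}^nc_i\zeta_i^t=0$ is a union of at most $K$ sets, each a point or a residue class.

For $L\ge1$, partition the coordinates into *$L$-classes* according to the value of $\zeta_i^L$. Let $x_J$ be the vector $x$ with its coordinates outside $J$ set to zero. We need three lemmas.

**Lemma 1.** Let $x\ne0$.

1. $Z(x)$ is the zero set of a scalar sum $\sum c_i\zeta_i^t$. In particular, Theorem 6 applies to it.
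2. If $J$ is an $L$-class, then $Z(x_J)$ is $L$-periodic and contains every $L$-periodic subset of $Z(x)$. In particular, $\delta(J)$ is a multiple of $1/L$.
3. Let $L_*$ be the least common multiple of the orders of those ratios $\zeta_i/\zeta_j$ that are roots of unity. Then $Z(x)$ consists of an $L_*$-periodic set and at most $K$ further points. The maximum defining $\delta$ is attained by a vector supported in one $L_*$-class.

Two normalizations follow, neither of which increases the order or changes $\delta$. First, we may pass to the block on the support of a maximizer, so that the maximizer has no zero coordinate. Second, among complex systems we may pass to one $L_*$-class and divide all $\zeta_i$ by one of them, so that all $\zeta_i$ are roots of unity.

**Lemma 2.** Suppose that a maximizer $x$ has no zero coordinate. Then there are $\ell\le K$, integers $1=L_0\mid L_1\mid\cdots\mid L_\ell$, and sets $\emptyset=Z_0\subset\cdots\subset Z_\ell\subset Z(x)$ with the following properties. Write $\delta_j=\operatorname{dens}Z_j$ and $r_{j+1}=L_{j+1}/L_j$.

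1. $Z_j$ is a union of $j$ residue classes with moduli dividing $L_j$. Every $L_j$-class $J$ satisfies $\delta_j\le\delta(J)\le\delta$.
2. $\delta_\ell=\delta$, and $0<\delta-\delta_j\le K/r_{j+1}$ for $j<\ell$.
3. At most $d$ of the ratios $r_j$ exceed $K$.

**Lemma 3.** For every equi-block and every real $X\ge1$, there are a positive integer $L\le K^{K\nu}X^{\nu-1}$ and a number $\delta'$ such that
$$0\le\delta-\delta'\le\frac1{XL}.$$
Here $\delta'$ is the density of a union of at most $K$ residue classes with moduli dividing $L$. Moreover, some block whose eigenvalues have the same $L$-th power has zero density at least $\delta'$.

*Proof of Lemma 1.* For part 1, apply to $u_x$ a linear functional that annihilates none of its countably many nonzero values.

For part 2, let $\theta_J$ be the common value of $\zeta_i^L$ on $J$. Then $u_{x_J}(t+L)=\theta_Ju_{x_J}(t)$, which gives periodicity. Also,
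$$u_x(t+Ls)=\sum_J\theta_J^s\,u_{x_J}(t).$$
The $\theta_J$ are distinct. If the left side vanishes for all $s$, the Vandermonde determinant shows that every $u_{x_J}(t)$ vanishes.

For part 3, let $L$ be a common multiple of $L_*$ and of the moduli supplied by Theorem 6. The $L$-classes are then the $L_*$-classes. By part 2, the residue classes in Theorem 6 lie in $\bigcap_JZ(x_J)$, which is an $L_*$-periodic subset of $Z(x)$. This proves the first assertion, and shows that only finitely many densities occur. Finally, replacing $x$ by any nonzero $x_J$ does not decrease the density. ∎

*Proof of Lemma 2.* Up to finitely many points, $Z(x)$ is a union of at most $K$ residue classes. We select from them greedily. If $\delta_j<\delta$, choose the class $B$ that maximizes $\beta=\operatorname{dens}(B\setminus Z_j)$. Put $Z_{j+1}=Z_j\cup B$, and let $L_{j+1}$ be the least common multiple of $L_j$ and the modulus of $B$. The process stops after $\ell\le K$ steps, and at each step
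$$0<\delta-\delta_j\le K\beta. \tag{1}$$
Part 1 follows from Lemma 1(2), since every $x_J$ is nonzero.

A residue class modulo $L_j$ that meets $B$ does so in exactly one residue class modulo $L_{j+1}$. Therefore the set
$$Y=(B\setminus Z_j)+L_j\mathbb Z$$
has density $r_{j+1}\beta$. It is disjoint from $Z_j$, because $Z_j$ is $L_j$-periodic. Since $r_{j+1}\beta\le1$, inequality (1) gives part 2.

For part 3, suppose that some $L_{j+1}$-class $J$ is also an $L_j$-class. By Lemma 1(2), the set $Z(x_J)$ contains $Z_{j+1}$ and is $L_j$-periodic. It therefore contains $Z_j\cup Y$. Since $x$ is a maximizer,
$$\delta_j+r_{j+1}\beta\le\delta\le\delta_j+K\beta,$$
and so $r_{j+1}\le K$.

Consequently, when $r_{j+1}>K$, every $L_{j+1}$-class is a union of at least two $L_j$-classes. At such a step the size of the smallest class at least doubles. This size never decreases and lies between $1$ and $n$, so there are at most $d$ such steps. ∎

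*Proof of Lemma 3.* Apply Lemma 2 after the first normalization. Let $j$ be the first index for which $j=\ell$ or $r_{j+1}>KXL_j$. Take $L=L_j$ and $\delta'=\delta_j$. Everything except the bound on $L$ follows from parts 1 and 2 of Lemma 2.

Put $X_i=XL_i$. For every $i<j$ we have $X_{i+1}\le KX_i^2$. By part 3, for all but at most $d$ of these indices we also have $X_{i+1}\le KX_i$. Induction gives $X_i\le(K^iX)^{2^s}$, where $s$ counts the exceptional indices below $i$. Hence $XL\le(K^KX)^\nu$. ∎

*Proof of Theorem 1.* The case $p=1$ is classical, so let $p<1$. Call a window of $\tau$ consecutive times *blind* if some $x\ne0$ has $u_x(t)=0$ at every reception time in it. Let $\pi_\tau$ be the probability of this event. For a constant $c$ depending only on the system,
$$(1-p)^{\tau/\kappa+c}\le\pi_\tau\le(\tau+1)^n(1-p)^{\tau/\kappa-c}. \tag{2}$$

For the lower bound, erase all nonzero samples of a maximizer, and count them by Lemma 1(3). For the upper bound, note that the common kernel of the received matrices $CA^t$ is determined by at most $n$ of them. There are thus at most $(\tau+1)^n$ possible kernels. Fix a nonzero vector in each nonzero kernel. By Lemma 1(3), its output has at least $\tau/\kappa-c$ nonzero samples in the window, and all of them must be lost.

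Suppose $\lambda^2(1-p)^{1/\kappa}<1$. Choose $\tau$ with $\lambda^{2\tau}\pi_\tau<1$ and divide time into windows of length $\tau$. After a blind window, propagate the previous estimate by $A^\tau$. After any other window, use least squares on that window alone. There are finitely many reception patterns, so the mean square errors at the ends of the windows satisfy
$$e_{i+1}\le\lambda^{2\tau}\pi_\tau e_i+c'.$$
They are bounded, and propagation gives bounded errors at intermediate times. The Kalman filter does at least as well.

Suppose instead $\lambda^2(1-p)^{1/\kappa}\ge1$. If $\tau<k$ and the window $[k-\tau,k)$ is blind, then the component of $w_{k-\tau-1}$ along some unit vector affects no observation received before time $k$. Hence $\operatorname{tr}P_k\ge\lambda^{2\tau}$. Applying this to the longest such window gives
$$E\operatorname{tr}P_k\ge(1-\lambda^{-2})\sum_{1\le\tau<k}\lambda^{2\tau}\pi_\tau,$$
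which is unbounded by (2). ∎

## V. Structure of the Set of Critical Values

Lemmas 2 and 3 restrict the indices that can occur. We first give two constructions that match these restrictions.

**Lemma 4.** Every element of $\mathcal E_r$ belongs to $\mathcal E_{2r}^{\mathbb R}$ and is an accumulation point of it.

**Lemma 5.** Let $N_1,\ldots,N_d\ge2$ be pairwise coprime. The system with $C=[1,\ldots,1]$ and the $2^d$ eigenvalues $\lambda\exp(\pi\mathrm i\sum_h\pm1/N_h)$ is a real equi-block of index
$$\prod_{h=1}^d\frac{N_h}{N_h-1}.$$

*Proof of Lemma 4.* Take a system with the given index and with $\zeta_i^L=1$ for all $i$. Choose a maximizer $x$ and a time $t_0$ with $u_x(t_0)\ne0$. Multiplying $C$ on the left by an invertible matrix, we may assume that $u_x(t_0)$ is real.

Let $z$ be a unimodular number whose order $q$ is either infinite or an odd prime not dividing $L$. Define
$$\tilde A=\mathrm{diag}(zA,\bar z\bar A),\qquad \tilde C=[C,\bar C].$$
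This system is real. It is observable because its two halves are observable and have no common eigenvalue.

Its normalized outputs have the form $z^tu_{x'}(t)+z^{-t}\overline{u_{x''}(t)}$. If $(x',x'')\ne0$, the common zeros of $u_{x'}$ and $u_{x''}$ form an $L$-periodic set of density at most $\delta$. On any other residue class modulo $L$, the output vanishes for at most one value of $z^{2t}$. Thus the new zero density satisfies
$$\delta\le\tilde\delta\le\delta+1/q.$$

For $q=\infty$ this gives $\tilde\delta=\delta$. For finite $q$, the output
$$z^tu_x(t)-z^{2t_0-t}\,\overline{u_x(t)}$$
vanishes on $Z(x)$ and on the disjoint residue class $t_0+qL\mathbb Z$. Hence $\tilde\delta>\delta$. Letting $q\to\infty$ completes the proof. ∎

*Proof of Lemma 5.* Put $\theta_h=\exp(2\pi\mathrm i/N_h)$. Up to a common factor, the eigenvalues are the products of the subsets of $\{\theta_1,\ldots,\theta_d\}$, so they are distinct. They are also closed under conjugation, so the system is a real equi-block.

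Up to a unimodular factor, the normalized outputs are the sequences $F(\theta_1^t,\ldots,\theta_d^t)$, where $F$ has degree at most one in each variable. By the Chinese remainder theorem, the argument runs uniformly over a grid of size $N_1\times\cdots\times N_d$. By induction on $d$, a nonzero $F$ is nonzero at no fewer than $\prod(N_h-1)$ grid points. Equality holds for $F=\prod(z_h-1)$. ∎

### A. Proof of Theorem 2

Take a sequence of equi-blocks of order at most $n$ with distinct zero densities $\delta^{(s)}\to\delta^*$. Apply the first normalization and Lemma 2 to each. Pass to a subsequence on which $\ell$ is constant and each $L_j$ is either constant or tends to infinity. Let $j$ be the last index for which $L_j=L$ is constant. Since $\delta_j$ is a multiple of $1/L$, we may assume that it is constant too.

The densities $\delta^{(s)}$ are distinct, so $j<\ell$ and $r_{j+1}\to\infty$. Lemma 2(2) now gives $\delta^*=\delta_j$ and, for large $s$,
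$$\delta^*<\delta^{(s)}<\delta^*+1/L.$$
In particular, the original sequence was not increasing.

Every $L$-class $J$ satisfies $\delta^*\le\delta(J)\le\delta^{(s)}$. Both $\delta^*$ and $\delta(J)$ are multiples of $1/L$, so $\delta(J)=\delta^*$. The whole system has a different zero density, so there are at least two classes. One of them has at most $\lfloor n/2\rfloor$ coordinates. Thus every accumulation point of $\mathcal E$ lies in $\mathcal E_{\lfloor n/2\rfloor}$.

By Lemma 4, every element of $\mathcal E_{\lfloor n/2\rfloor}$ belongs to $\mathcal E$ and is an accumulation point of it. This identifies the accumulation points and shows that the bounded set $\mathcal E$ is closed.

In decreasing order, $\mathcal E$ is therefore isomorphic to an ordinal interval $[0,\alpha]$, with $1$ corresponding to $\alpha$. By compactness, this isomorphism is a homeomorphism. Taking accumulation points $d$ times leaves $\mathcal E_1=\{1\}$. In $[0,\alpha]$, the same operation leaves the nonzero multiples of $\omega^d$. Hence $\alpha=\omega^d$. ∎

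### B. Proof of Theorem 3

For the upper bound it suffices to cover the zero densities, since $\delta\mapsto\kappa$ is Lipschitz on $[0,1-1/n]$. Apply Lemma 3 with $X=\varepsilon^{-1/\nu}$, so that
$$L\le L_{\max}=K^{K\nu}\varepsilon^{-(1-1/\nu)}.$$

By inclusion–exclusion, $\delta'$ is a sum of at most $2^K$ terms $\pm1/q$ with $q\mid L$. An integer $L$ has $L^{o(1)}$ divisors. Hence there are at most $\varepsilon^{-o(1)}$ possible values of $\delta'$ for each $L\le L_{\max}$, uniformly in $L$.

Each pair $(L,\delta')$ confines $\delta$ to an interval of length $1/(XL)$. The number of intervals of length $\varepsilon$ needed is therefore at most
$$\varepsilon^{-o(1)}\sum_{L\le L_{\max}}\Big(1+\frac{\varepsilon^{-(1-1/\nu)}}L\Big)=\varepsilon^{-(1-1/\nu)-o(1)}.$$

For the lower bound, take a large integer $M_1$ and put $M_{h+1}=16M_h^2$. Choose primes $N_h\in(M_h,2M_h]$ for $h=1,\ldots,d$. By Lemma 5, each choice gives an element of $\mathcal E$ with
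$$\log\kappa=\sum_h\phi(N_h),\qquad \phi(N)=\log\frac N{N-1}.$$
We have $\phi(N)-\phi(N+1)\ge N^{-2}$ and $0<\phi(N_h)\le1/M_h$.

Suppose two choices first differ at position $h$. Their $h$-th terms differ by at least $1/(4M_h^2)$. In each choice, the later terms sum to at most $2/M_{h+1}=1/(8M_h^2)$. So the logarithms, and hence the indices, differ by at least $1/(8M_d^2)$.

Take the largest $M_1$ for which $1/(8M_d^2)>\varepsilon$. Then $M_1$ is of order $\varepsilon^{-1/\nu}$. By the prime number theorem there are $M_1^{\nu-1-o(1)}$ choices, and no interval of length $\varepsilon$ contains two of the resulting indices. ∎

### C. Proof of Theorem 4

Apply Lemma 3 with $X=2a$, and put $c_n=(2K^K)^\nu$. Then $2aL\le c_na^\nu$. Both $\delta'$ and $\bar\delta=1-b/a$ are multiples of $1/(aL)$.

If $\delta'<\bar\delta$, then $\delta\le\bar\delta-1/(2aL)$, and
$$\frac ab-\kappa\ge\bar\delta-\delta\ge\frac1{c_na^\nu}.$$
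If $\delta'\ge\bar\delta$, then $\kappa\ge a/b$, and Lemma 3 supplies the block required in part 2. These two cases prove both assertions.

For sharpness, let $a$ be even and $b=a-1$. The numbers $N_h=a^{2^{h-1}}+1$ are pairwise coprime, and Lemma 5 gives the index
$$\prod_{h=1}^d\big(1+a^{-2^{h-1}}\big)=\frac a{a-1}\,(1-a^{-\nu}).$$
So the exponent in part 1 is optimal.

Now replace $N_d$ by $a^{\nu/2}$. The $N_h$ remain pairwise coprime, and the index becomes exactly $a/(a-1)$. If $N_h\nmid L$, then eigenvalues with the same $L$-th power carry the same sign in position $h$. They lie in a rotated copy of the system with the $h$-th factor omitted, whose index is smaller. Part 2 therefore requires $L\ge\prod N_h\ge a^{\nu-1}$. ∎

## VI. A Complete List of the Indices above $n/2$

Let $f\ne0$ be a complex function on $\mathbb Z_N$. Write $S$ for its support and $T$ for its *spectrum*, the set of characters with nonzero Fourier coefficient. In this section $k=|S|$ and $l=|T|$. Call $f$ *reduced* if neither $S$ nor $T$ lies in a coset of a proper subgroup.

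The Donoho–Stark inequality [11] states that $kl\ge N$. Refinements and equality cases are studied in [12]–[14]. We need an auxiliary description of the range $kl<2N$. Our proof counts translates, in the spirit of the shift bound [14], [15], and decomposes along cosets as in [12].

**Lemma 6.** If $f$ is reduced and $kl<2N$, then $(k,l,N)$ is $(1,1,1)$, or $(3,3,5)$, or one of $(N-1,2,N)$ and $(2,N-1,N)$ with $N\ge3$.

*Proof of Lemma 6.* By Fourier duality we may assume $k\ge l$. If $l=1$, then $N=1$. If $l=2$, the ratio of the two characters is injective, so $f$ has at most one zero and $k=N-1$. Assume from now on that $l\ge3$.

Let $V$ be the span of $T$. For any $Y\subset\mathbb Z_N$,
$$\dim\{h\in V:\operatorname{supp}h\subset Y\}\le|Y|\,l/N. \tag{3}$$
Indeed, the orthogonal projection onto $V$ has diagonal entries $l/N$. Its principal submatrix on $Y$ is positive semidefinite, has trace $|Y|l/N$, and fixes every such $h$. In particular, the only functions in $V$ supported in $S$ are the multiples of $f$.

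A relation $\sum_gc_gf(\cdot+g)=0$ is equivalent to $\sum_gc_g\chi(g)=0$ for all $\chi\in T$. Thus the translates of $f$ satisfy the same linear relations as the point evaluations on $V$. Since $f$ is reduced, the translates by any two distinct elements are independent.

*Case 1: the translates by any three distinct elements are independent.*

The evaluations at points outside $S$ span a space of dimension $l-1$. Choose a set $I$ of $l-1$ such points that gives a basis.

For $g\ne0$ the set $I\cap(S-g)$ is nonempty, since otherwise $f(\cdot+g)$ would be a multiple of $f$. For $b\in I$, the functions in $V$ vanishing on $I\setminus\{b\}$ form a plane containing $f$. Hence at most one $g\ne0$ has $I\cap(S-g)=\{b\}$. It follows that
$$(l-1)k=\sum_{g\ne0}|I\cap(S-g)|\ge2(N-1)-(l-1).$$
This says $kl\ge2N-1+(k-l)$. Since $kl<2N$, we get $k=l$ and $k^2=2N-1$. Moreover equality holds, so no term of the sum exceeds $2$, whichever $I$ was chosen.

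Any three points outside $S$ can be included in some $I$. Therefore $|(S-g)\setminus S|\le2$ for all $g$, and summing gives $k(N-k)\le2(N-1)$. With $N=(k^2+1)/2$, this becomes $k(k-1)\le2(k+1)$. So $k=l=3$ and $N=5$.

*Case 2: some three translates are dependent.* We show that this is impossible.

There are distinct nonzero $g,g'$ and nonzero $c_0,c_1,c_2$ with
$$c_0+c_1\chi(g)+c_2\chi(g')=0\quad\text{for all }\chi\in T.$$
The number $\chi(g)$ lies on two circles with different centers, and it determines $\chi(g')$. So the pair $(\chi(g),\chi(g'))$ takes at most two values on $T$, and exactly two because $f$ is reduced. Split $T=T_1\cup T_2$ and $f=f_1+f_2$ accordingly, with $l_i=|T_i|$ and $l_1\ge l_2$.

Let $W$ be the subgroup of all $t$ for which $\chi(t)$ is constant on $T_1$ and constant on $T_2$. Put $q=|W|\ge3$ and $M=N/q$. Translation by $W$ multiplies $f_i$ by a character $\eta_i$ of $W$, and $\eta_1/\eta_2$ is injective because $f$ is reduced.

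Let $S_i\subset\mathbb Z_M$ be the set of cosets of $W$ on which $f_i\ne0$. Put $\bar S=S_1\cup S_2$ and $s=|\bar S|$. Since $l\ge3$, the subgroup $W$ is proper, so $s\ge2$. On a coset in $\bar S$ the function $f$ has at most one zero, and it has none unless the coset lies in $S_1\cap S_2$. Thus
$$k=qs-\sigma,\qquad 0\le\sigma\le|S_1\cap S_2|.$$

For $0\le t<M$, let $a_i(t)$ count the positions $b\in\{0,\ldots,l_i-1\}$ with $t+b\in\bar S$. Then $\sum_ta_i(t)=sl_i$. A function with spectrum in $T_i$ is determined by $l_i$ consecutive values. Hence $a_i(t)\ge1$, and when $a_i(t)=1$, the position $b$ determines $f_i(\cdot+t)$ up to a scalar.

If $a_1(t)=a_2(t)=1$, the two positions coincide and are less than $l_2$. By the definition of $W$, different values of $t$ give different positions. Summing $a_1+a_2$ therefore yields $sl\ge3M-l_2$. Using $kl<2qM$ and $kl_2<qM$, we obtain
$$(k-q)M<k(sl-2M)<2M\sigma.$$
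So $q(s-1)<3\sigma$, which forces $\sigma=s$. Consequently $S_1=S_2=\bar S$ and $k=(q-1)s$.

Now $sl<2qM/(q-1)\le3M$, while $sl_i\ge M$ for both $i$. So $sl_i<2M$. By (3) applied to $T_i$, the function $f_i$ is, up to a scalar, the only one with spectrum in $T_i$ supported over $\bar S$. A translation preserving $\bar S$ thus multiplies both $f_i$ by scalars, and so belongs to $W$.

Since $S_i=\bar S$, it follows that for each $i$ separately, different $t$ with $a_i(t)=1$ give different positions. Hence $sl_i\ge2M-l_i$, and so $(s+1)l\ge4M$. Together with $(q-1)sl<2qM$, this gives $(q-2)(s-1)<2$. Therefore $q=3$, $s=2$ and $k=4$.

Since $l\le4$, we have $M\le3$. Since $\bar S$ has no nonzero period, $M>2$. Thus $N=9$ and $l=4$.

In this last case $S=\{a,a+3,b,b+3\}$ with $3\nmid b-a$. On the ninth roots of unity, write
$$F(z)=\sum_tf(t)z^t=z^a(\alpha+\alpha'z^3)+z^b(\beta+\beta'z^3).$$
The characters in $T$ have only two restrictions to $W$. So for some cube root of unity $\theta$, the function $F$ vanishes at all three solutions of $z^3=\theta$. The map $z\mapsto z^{b-a}$ is injective, so both brackets vanish there. Then
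$$F(z)=z^a(z^3-\theta)(\alpha'+\beta'z^{b-a})$$
has at most four zeros. This gives $l\ge5$, a contradiction. ∎

*Proof of Theorem 5.* Let $\kappa\in\mathcal E_n$ exceed $n/2$. By the second normalization and Lemma 1(1), there is a function $f$ on some $\mathbb Z_N$ with $N/k=\kappa$ and $l\le n$. Hence $kl<2N$. We reduce $f$ by two operations.

- If $T$ lies in a coset of a proper subgroup, multiply $f$ by a character and pass to the shorter period. This preserves $l$ and $N/k$.
- If $S$ lies in a coset of the subgroup of index $j'>1$, translate $f$ and restrict it to that subgroup. This divides both $l$ and $N/k$ by $j'$.

Both operations preserve $kl/N$ and decrease $N$. We end with a reduced function with parameters $(k_0,l_0,N_0)$ and an integer $j\ge1$ such that
$$\kappa=jN_0/k_0,\qquad jl_0\le n.$$
The four cases of Lemma 6 give the four rows of the table.

Conversely, in all four cases $k_0=N_0-l_0+1$. Take $C=[1,\ldots,1]$ and
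$$\zeta_s=\exp\big(\pi\mathrm i(2s-l_0-1)/N_0\big),\qquad s=1,\ldots,l_0.$$
Up to a unimodular factor, the normalized outputs are the polynomials of degree less than $l_0$ in $\exp(2\pi\mathrm it/N_0)$. The largest number of zeros per period is $l_0-1$, so the index is $N_0/k_0$.

Now replace the $\zeta_s$ by all their $j$-th roots, again with $C=[1,\ldots,1]$. These $jl_0$ numbers are distinct and closed under conjugation, so we obtain a real equi-block. For a normalized output $u$ of the new system, the $j$ sequences $t\mapsto u(a+jt)$, $0\le a<j$, are normalized outputs of the old one. This correspondence is injective, and hence bijective by a dimension count. The sparsest nonzero output therefore uses just one residue class modulo $j$, and the index is $jN_0/k_0$. ∎

## VII. Conclusions and Future Work

We have described the set of critical values of equi-blocks of bounded order and fixed modulus under Bernoulli losses. The sequence found by Mo and Sinopoli in order two is the first level of a hierarchy that gains one level each time the order doubles. The same doubling determines the box-counting dimension and the gap exponent.

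Several questions remain. We have not listed the indices below $n/2$, and we do not know whether that part of the set depends on the number of outputs or on the system being real. The exponents in Theorem 4 are sharp, but the constant inherited from [8] is far too large for practical use. It would also be interesting to know whether a similar hierarchy exists for Markovian losses.

## References

[1] Y. Mo and B. Sinopoli, "Towards finding the critical value for Kalman filtering with intermittent observations," arXiv:1005.2442, 2010.

[2] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. Jordan, and S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Automat. Control*, vol. 49, no. 9, pp. 1453–1464, 2004.

[3] N. Elia, "Remote stabilization over fading channels," *Systems & Control Letters*, vol. 54, no. 3, pp. 237–249, 2005.

[4] K. Plarre and F. Bullo, "On Kalman filtering for detectable systems with intermittent observations," *IEEE Trans. Automat. Control*, vol. 54, no. 2, pp. 386–390, 2009.

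[5] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," arXiv:1308.6107, 2013.

[6] E. R. Rohr, D. Marelli, and M. Fu, "Kalman filtering with intermittent observations: On the boundedness of the expected error covariance," *IEEE Trans. Automat. Control*, vol. 59, no. 10, 2014.

[7] D. Marelli, T. Sui, E. R. Rohr, and M. Fu, "Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations," *Automatica*, vol. 99, 2019.

[8] J.-H. Evertse, H. P. Schlickewei, and W. M. Schmidt, "Linear equations in variables which lie in a multiplicative group," *Ann. of Math.*, vol. 155, pp. 807–836, 2002.

[9] J. P. Bell and S. Gerhold, "The positivity set of a recurrence sequence," arXiv:math/0506398, 2005.

[10] V. Giri and N. Kravitz, "The structure of lonely runner spectra," arXiv:2304.01462, 2023.

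[11] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, no. 3, pp. 906–931, 1989.

[12] R. Meshulam, "An uncertainty inequality for finite abelian groups," *European J. Combin.*, vol. 27, pp. 63–67, 2006.

[13] A. Bonami and S. Ghobber, "Equality cases for the uncertainty principle in finite Abelian groups," arXiv:1003.5060, 2010.

[14] T. Feng, H. D. L. Hollmann, and Q. Xiang, "The shift bound for abelian codes and generalizations of the Donoho–Stark uncertainty principle," arXiv:1804.00367, 2018.

[15] J. H. van Lint and R. M. Wilson, "On the minimum distance of cyclic codes," *IEEE Trans. Inform. Theory*, vol. 32, no. 1, pp. 23–40, 1986.
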